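# Truthful Discrete Budget Aggregation with Fractional Ballots: A Dichotomy for Large Electorates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider deterministic budget aggregation with $\ell_1$ disutilities, where ideal allocations may be fractional but the outcome must be integral. Schmidt-Kraepelin, Suksompong, and Utke showed that, with at least three alternatives, a truthful mechanism that can return every integral allocation is dictatorial. We ask whether giving up some allocations restores useful truthful mechanisms. For large electorates, the answer changes between four and five alternatives. With at most four, we construct an anonymous and exactly truthful mechanism whose outcome is within distance $2$ of any vote cast by a strict majority, for every budget $b$. With five or more, we prove that for every finite set of permitted outcomes, every $\eta>0$, and all sufficiently large electorates, each truthful mechanism sometimes ends up more than $b/12$ away from a vote cast by a $1-\eta$ fraction of the voters. This impossibility does not assume ontoness, anonymity, neutrality, or efficiency.

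## 1 Introduction

Your town has one hundred equal grants to divide among parks, libraries, schools, transport, and housing, and it asks you to design the vote. Residents can have any ideal division in mind, but grants cannot be split. You would like honest voting to be a dominant strategy. Beyond that, your demands are modest: if 99% of the residents ask for the same division, the town should adopt something close to it. Can you deliver?

This is an instance of *budget aggregation*, in which a voter evaluates an outcome by its $\ell_1$-distance from her ideal allocation. If grants were divisible, a suitable welfare-maximizing mechanism would meet both demands [Lindner et al., 2008; Goel et al., 2019]. It is one of many truthful *moving-phantom mechanisms* [Freeman et al., 2021]. Schmidt-Kraepelin et al. [2025] adapted these mechanisms to indivisible budgets, provided that the ideal allocations are integral too. For *fractional-input* mechanisms, which accept arbitrary votes and return integral allocations, they proved a Gibbard–Satterthwaite theorem: with at least three alternatives, every truthful and onto mechanism is dictatorial.

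That theorem leaves your problem open, because you never asked for ontoness. Its proof uses the adjacency structure of the full integer lattice, and a designer with a large budget can discard most lattice points at a negligible relative loss of accuracy. She may use a coarser lattice, different precisions for different alternatives, or an irregular menu. Such a choice might remove the obstruction altogether. We show that it does for up to four alternatives, and that in large electorates no finite menu works for five.

### 1.1 Our Contributions

Let $b$ be the budget, $m$ the number of alternatives, and $n$ the number of voters. All mechanisms are deterministic. Call a mechanism *$(\eta,\varepsilon)$-unanimous* if its outcome is within distance $\varepsilon$ of $p$ whenever at least $(1-\eta)n$ voters report $p$.

**At Most Four Alternatives.** For $m\le4$ and all $n$ and $b$, we give an anonymous and truthful fractional-input mechanism that is $(\eta,2)$-unanimous for every $\eta<1/2$ (Theorem 1). For three or four alternatives, it only gives up the allocations in which the first two alternatives together receive an odd amount.

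**At Least Five Alternatives.** For $m\ge5$, any finite set $R$ of allocations, and any $\eta>0$, no truthful mechanism with outcomes in $R$ is $(\eta,b/12)$-unanimous once $n$ is large enough in terms of $R$ and $\eta$ (Theorem 2). Thus, for fixed $\eta\in(0,1/2)$, the error that truthful fractional-input mechanisms can guarantee for all $n$ jumps from at most $2$ to at least $b/12$ when a fifth alternative is added.

**Welfare and Proportionality.** For $m\le4$, our mechanism approximates the optimal total disutility within a factor of $2$, plus $2$ per voter. For $m\ge5$ and large $n$, no fixed factor is achievable even with $b/13$ per voter added. If also $b\ge25m$, single-minded quota-proportionality is unattainable (Corollaries 1 and 2).

### 1.2 Related Work

The closest result is Theorem 7 of Schmidt-Kraepelin et al. [2025], which rests on the linked domains of Aswal et al. [2003]. We quote it for $m\ge3$, since its linkedness construction uses three alternatives. The same paper observes that rounding the votes and applying an integral mechanism limits the gain from lying to $m$. Our lower bound shows that reducing this gain to zero can cost a constant fraction of the budget.

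Work on fractional outcomes has examined distance to the average [Caragiannis et al., 2022], mechanisms beyond moving phantoms [de Berg et al., 2024], and welfare [Cembrano et al., 2026]. Zhao [2026, Theorem 3] gives a truthful mechanism with fractional outcomes for four alternatives, taking medians along the three ways of splitting them into two pairs. Our mechanism also takes medians after a change of coordinates. We use different coordinates, in which rounding preserves feasibility.

Coordinate-wise medians and their feasibility are classical topics [Border and Jordan, 1983; Barberà et al., 1993, 1997; Nehring and Puppe, 2007]. These characterizations assume rich preference domains. The $\ell_1$ preferences over an arbitrary finite set need not be rich, and whole regions of voters can be indifferent between two outcomes, so we argue directly.

To pass from anonymous to arbitrary mechanisms we use standard sharp-threshold tools [Russo, 1982; Friedgut, 1998]. Kalai and Mossel [2015] apply such tools to social choice, and Brakensiek et al. [2021] use a related idea to extract threshold functions from monotone Boolean functions.

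## 2 Model and Preliminaries

Let $[m]=\{1,\dots,m\}$ with $m\ge2$, and let $b\in\mathbb N$. An *allocation* is an element of
$$\Delta=\Big\{x\in\mathbb R_{\ge0}^m \;\Big|\; \sum_j x_j=b\Big\}.$$
We write $e_j$ for the $j$th unit vector and $d(p,x)=\|p-x\|_1$ for the disutility of a voter with ideal allocation $p$. A point $q$ is *between* $p$ and $x$ if $d(p,q)+d(q,x)=d(p,x)$. Equivalently, each $q_j$ lies between $p_j$ and $x_j$. The *center* of $x$ and $z$ is $(x+z)/2$. For a finite set $A\subset\Delta$, let $T_A(p)$ be the set of points of $A$ nearest to $p$.

**Mechanisms.** A mechanism is a function $f:\Delta^n\to R$, where $R\subset\Delta$ is finite. It is a *fractional-input* mechanism if all its outcomes are integral. It is *anonymous* if permuting the votes never changes the outcome.

**Truthfulness.** A mechanism is *truthful* if no voter can lower her disutility by misreporting. Applying this to one voter at a time gives the following property.

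> **(M)** If any group of voters switch their votes to $p$, the distance from the outcome to $p$ does not increase.

**Types.** The *type* of a vote is the weak order that it induces on $R$. Let $\Theta$ be the finite set of types, and let $N=|\Theta|$. Every vote sufficiently close to $p$ shares all strict preferences of $p$ on $R$.

In lower bounds we may assume that a truthful mechanism depends only on the types of the votes. To see this, replace each vote by a fixed representative of its type before applying the mechanism. This preserves truthfulness and anonymity. By (M), applied to the representative of $p$, it also preserves any bound on the distance to $p$ that a group secures by reporting $p$ whatever the others do.

## 3 At Most Four Alternatives: A Truthful Mechanism

Let $m=4$, and describe an allocation by
$$s=x_1+x_2,\qquad y=x_1-x_2,\qquad w=x_3-x_4.$$
In these coordinates, $\Delta$ is given by
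$$|y|\le s,\qquad |w|\le b-s. \tag{1}$$
Since $|u|+|v|=\max(|u+v|,|u-v|)$, distances take the form
$$d(x,x')=\max(|s-s'|,|y-y'|)+\max(|s-s'|,|w-w'|). \tag{2}$$

**RoundedMedian.** If $n$ is even, add the fixed vote $be_1$. Let $s,y,w$ be the medians of the votes in the three coordinates. For $t\ge0$, let $\rho(t)$ be the even integer nearest to $t$, with ties rounded down. Return the point with coordinates
$$\hat s=\rho(s),\qquad \hat y=\operatorname{sgn}(y)\,\rho(|y|),\qquad \hat w=\operatorname{sgn}(w)\big(b-\rho(b-|w|)\big),$$
where $\operatorname{sgn}(0)=1$. For $m=3$, treat the votes as having fourth entry $0$. For $m=2$, place the two alternatives in positions $1$ and $3$.

**Theorem 1.** *For $m\le4$ and all $n$ and $b$, RoundedMedian is an anonymous and truthful fractional-input mechanism. If more than $n/2$ voters report $p$, its outcome is within distance $2$ of $p$. On every profile $(p_1,\dots,p_n)$, its outcome $\hat x$ satisfies*
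$$\sum_i d(p_i,\hat x)\le 2\min_{x\in\Delta}\sum_i d(p_i,x)+2n.$$

*Proof.* Anonymity is immediate.

*Feasibility.* The median of an odd number of values is monotone and commutes with negation and translation. Each of the four linear inequalities in (1) compares just two coordinates, so the medians satisfy (1). As $\rho$ is non-decreasing and $\rho(b)\le b$, the rounded point also satisfies (1).

The entries of this point are $(\hat s\pm\hat y)/2$ and $(b-\hat s\pm\hat w)/2$. They are integers, because $\hat s$ and $\hat y$ are even and $\hat w$ has the parity of $b$. If all votes have fourth entry $0$, then $w=b-s$ and $\hat w=b-\hat s$, so the outcome has fourth entry $0$. Similarly, if all votes have second entry $0$, then $\hat y=\hat s$. This covers $m\in\{2,3\}$.

*Truthfulness.* In each coordinate, the rounding is non-decreasing and selects a nearest point of a fixed grid of spacing $2$. Let $t$ be a voter's true value in that coordinate. If the median equals $t$, she receives a nearest grid point. If it exceeds $t$, a misreport cannot lower it. The rounded median is then already at least the rounding of $t$, so raising it cannot bring it closer to $t$. The case of a median below $t$ is symmetric. Hence no misreport reduces any of her three coordinate errors, and by (2) none reduces her disutility.

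*Guarantees.* By (2), rounding moves the median point by at most $2$. If a strict majority reports $p$, the median point is $p$. Finally, $d'=2|s-s'|+|y-y'|+|w-w'|$ satisfies $d\le d'\le2d$, and the median point minimizes the total $d'$-distance to the $n$ votes. ∎

## 4 At Least Five Alternatives: An Impossibility

**Theorem 2.** *Let $m\ge5$, let $R\subset\Delta$ be finite, and let $\eta>0$. For all sufficiently large $n$, no truthful mechanism $f:\Delta^n\to R$ is $(\eta,b/12)$-unanimous.*

We first treat anonymous mechanisms, for which a bounded number of dissenters suffices.

**Theorem 3.** *Let $m\ge5$ and let $R\subset\Delta$ be finite. There is a $K$ such that the following holds for every $n\ge K$ and every anonymous truthful mechanism $f:\Delta^n\to R$. In some profile, all but at most $K$ voters report the same vote $p$, and the outcome is more than $b/12$ away from $p$.*

We assume $|R|\ge2$, since otherwise both statements are trivial. The plan is to study the outcomes that occur near a profile containing many voters of every type. Truthfulness confines these outcomes to an affine subspace of dimension at most $m/2$. A fixed-point argument then shows that this is too few dimensions to follow the electorate.

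### 4.1 Local Rules

An anonymous mechanism is a function of the numbers of voters of each type. Changes in these numbers form the lattice
$$\Lambda=\Big\{\mu\in\mathbb Z^\Theta\;\Big|\;\sum_\theta\mu_\theta=0\Big\}.$$
Let $\chi_\theta\in\mathbb Z^\Theta$ be the unit vector of type $\theta$, and let $\chi_p$ be that of the type of $p$. The vector $w_p=\sum_{\theta}(\chi_p-\chi_\theta)$ switches one voter of each type to $p$.

**Local Rules.** A *local rule* is a function $g:\Lambda\to R$ such that
$$d\big(p,g(\mu+\chi_p-\chi_q)\big)\le d\big(p,g(\mu)\big)\qquad\text{for all }\mu\in\Lambda\text{ and }p,q\in\Delta. \tag{3}$$
It describes a truthful mechanism with an unlimited supply of every type. Fix a local rule $g$, and let $A=g(\Lambda)$. We will use two consequences of (3).

> **(L1)** If $\nu-\mu$ is nonpositive outside the type of $p$, then $d(p,g(\nu))\le d(p,g(\mu))$.
>
> **(L2)** For every $\mu$ and $p$, we have $g(\mu+kw_p)\in T_A(p)$ for all large $k$.

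For (L1), write $\nu-\mu$ as a sum of vectors $\chi_p-\chi_q$. For (L2), use (L1) to compare $\mu+kw_p$ with a lattice point whose outcome lies in $T_A(p)$.

For $m\ge5$, call $A$ *roomy* if there are $p\in\Delta$ and $\varepsilon\ge0$ such that $A$ lies within distance $\varepsilon$ of $p$ and $p_j\ge2\varepsilon$ for all $j\in[5]$.

**Theorem 4.** *Let $m\ge5$. If the range $A$ of a local rule is roomy, its affine hull has dimension at most $m/2$.*

**Faces and Edges.** A *limit* of $g$ is a pointwise limit of translates $g(\mu_k+\cdot)$. Since $R$ is finite and $\Lambda$ is countable, every sequence of translates has a convergent subsequence. Limits are local rules, and a limit of a limit of $g$ is a limit of $g$.

A *face* is the range of a limit, and an *edge* is a face with two elements. An edge $\{x,z\}$ has *length* $d(x,z)$. It is *exposed* if $T_A(c)=\{x,z\}$ at its center $c$.

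**Compatibility.** Ordered pairs $(x,z)$ and $(x',z')$, with $x\ne z$ and $x'\ne z'$, are *compatible* if
$$\big(d(p,x)-d(p,z)\big)\big(d(p,x')-d(p,z')\big)\ge0\qquad\text{for all }p\in\Delta.$$
If one factor takes both signs arbitrarily near $p$, the other vanishes at $p$. In particular, the center of either pair is equidistant from the two points of the other.

The following five lemmas are proved in Appendix A. The first says that the edges connect $A$.

**Lemma 1.** *Color $A$ with two colors, using both, and let $D$ be the least distance between points of different colors. Then some edge of length $D$ contains both colors. Consequently, any $x,x'\in A$ are joined by a path of edges, each of length at most $d(x,x')$.*

The second lemma transports an edge from a point to one of its neighbors.

**Lemma 2.** *Let $\{x,z\}$ be an edge, and let $p^*\in\Delta$ satisfy $x\in T_A(p^*)$ and $z\notin T_A(p^*)$. Suppose that arbitrarily near $p^*$ there are votes $p^-$ with $T_A(p^-)=\{x\}$ and votes $p^+$ with $x\notin T_A(p^+)$. Then there is an edge $\{x',z'\}$ such that $x'\in T_A(p^*)\setminus\{x\}$, $d(p^*,z')=d(p^*,z)$, and $(x',z')$ is compatible with $(x,z)$.*

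The third lemma says that compatibility is very restrictive when there are five alternatives.

**Lemma 3.** *Let $m\ge5$, and let $(x,z)$ and $(x',z')$ be compatible pairs in a roomy set. Then $z-x$ and $z'-x'$ have the same support $J$ and the same signs. If $|J|\ge3$, then $x'_j=x_j$ and $z'_j=z_j$ for all $j\in J$.*

Together, they force adjacent edges to involve different alternatives.

**Lemma 4.** *Let $m\ge5$ and let $A$ be roomy. If $\{x,x+u\}$ and $\{x,x+v\}$ are distinct exposed edges, then $u$ and $v$ have disjoint supports, and $\{x+u,x+u+v\}$ is an edge.*

**Lemma 5.** *If $m\ge5$ and $A$ is roomy, then every edge is exposed.*

*Proof of Theorem 4.* Let $E(x)$ be the set of vectors $u$ such that $\{x,x+u\}$ is an edge. By Lemmas 4 and 5, these vectors have pairwise disjoint supports. Each support has at least two elements, so $|E(x)|\le m/2$.

If $\{x,y\}$ is an edge, Lemma 4 shows that $E(x)$ and $E(y)$ agree up to signs. By Lemma 1, all the sets $E(x)$ therefore have the same linear span, and $A$ lies in a translate of that span. ∎

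### 4.2 Anonymous Mechanisms

*Proof of Theorem 3.* Suppose the theorem fails. Then for every $K$ there are $n=n(K)\ge K$ and an anonymous truthful mechanism $f_K$ whose outcome is within $b/12$ of $p$ whenever all but at most $K$ voters report $p$. We regard $f_K$ as a function of count vectors $k\in\mathbb Z_{\ge0}^\Theta$ with sum $n$. Fix $\delta>0$ so small that
$$\varepsilon:=b/12+2N\delta<2b/23.$$

**Step 1: A continuous approximation.** Take a finite $\delta/2$-net of $\Delta$. For $p\in\Delta$, give each net point $p'$ a probability proportional to $\max(0,\delta-d(p,p'))$. Let $\kappa(p)$ be the resulting distribution on types, and put
$$r_K(p)=\Big(n-\frac K2\Big)\kappa(p)+\frac K{2N}\mathbf 1.$$
We claim that every integer vector $k$ with sum $n$ satisfies
$$\|k-r_K(p)\|_\infty\le \frac{K}{2N}\quad\Longrightarrow\quad k\ge0\ \text{ and }\ d(p,f_K(k))\le\varepsilon. \tag{4}$$
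Nonnegativity is clear. Moreover, all but at most $K$ voters have types of votes within $\delta$ of $p$. If these voters reported $p$, the outcome would be within $b/12$ of $p$. Let them switch to their types, one type at a time. By (M) and the triangle inequality, each of the at most $N$ switches adds at most $2\delta$ to the distance from $p$. This proves (4).

For $K\ge2N$, let $\Phi_K(p)$ be the weighted average of the outcomes $f_K(k)$, with weights $\max(0,1-\|k-r_K(p)\|_\infty)$. Some weight is positive, since the entries of $r_K(p)$ can be rounded up or down while keeping their sum. Thus $\Phi_K:\Delta\to\Delta$ is continuous, and (4) gives
$$d(p,\Phi_K(p))\le\varepsilon. \tag{5}$$

**Step 2: A fixed point.** Put $\pi=2\varepsilon(e_1+\dots+e_5)$ and $\beta=b-10\varepsilon$. Our choice of $\varepsilon$ gives $2\beta/3>\varepsilon$. Choose $\zeta\in\mathbb R^m$ with the following two properties.

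1. We have $4m\|\zeta\|_\infty<2\beta/3-\varepsilon$.
2. If the affine hull of $B\subseteq R$ has dimension at most $m/2$, then for every $x$ in this hull, at most $m/2+1$ entries of $x-\pi-\zeta$ share a common value.

For a fixed $B$ and a fixed set of more than $m/2+1$ coordinates, the second property excludes only a proper affine subspace of vectors $\zeta$. There are finitely many such choices, so $\zeta$ exists.

On the simplex $\{q\in\mathbb R^m_{\ge0}\mid\sum_jq_j=\beta\}$, define $\psi(q)=\Phi_K(\pi+q)-\pi-\zeta$. By Brouwer's theorem, the map sending $q$ to the Euclidean projection of $q-\psi(q)$ onto this simplex has a fixed point $q_K$. At this point, $\langle\psi(q_K),q-q_K\rangle\ge0$ for every $q$ in the simplex. Hence, on the support $U_K$ of $q_K$, all entries of $\psi(q_K)$ equal its minimum entry $t_K$. Averaging the entries gives
$$t_K\le\beta/m+\|\zeta\|_\infty.$$
Write $p_K=\pi+q_K$.

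**Step 3: Passing to a local rule.** Choose a count vector $k_K$ with positive weight in $\Phi_K(p_K)$. For each $\mu\in\Lambda$, (4) applies to $k_K+\mu$ and $p_K$ once $K$ is large. Pass to a subsequence along which $p_K$ converges to some $p$ and $f_K(k_K+\cdot)$ converges pointwise to some $g$.

By truthfulness, $g$ is a local rule. Its range $A$ lies within $\varepsilon$ of $p$, and $p\ge\pi$, so $A$ is roomy. By Theorem 4, its affine hull has dimension at most $m/2$.

Only vectors $k_K+\mu$ with $\|\mu\|_\infty<2$ contribute to $\Phi_K(p_K)$. Therefore $\Phi_K(p_K)$ lies in the convex hull of $A$ for large $K$ in the subsequence. The choice of $\zeta$ now gives
$$|U_K|\le\lfloor m/2\rfloor+1\le2m/3,$$
where the last inequality uses $m\ge5$. Consequently,
$$d(p_K,\Phi_K(p_K))\ge2\sum_{j\in U_K}\big(p_K-\Phi_K(p_K)\big)_j=2\beta-2\sum_{j\in U_K}(t_K+\zeta_j)\ge\frac{2\beta}3-4m\|\zeta\|_\infty>\varepsilon.$$
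This contradicts (5). ∎

### 4.3 Arbitrary Mechanisms

The last ingredient is a sharp-threshold argument, given in Appendix B.

**Lemma 6.** *Fix a finite $R\subset\Delta$ and $\eta\in(0,1)$. Suppose that truthful $(\eta,\varepsilon)$-unanimous mechanisms with outcomes in $R$ exist for infinitely many $n$. Then, for every sufficiently large $n_0$, there is an anonymous, truthful, $(\eta/2,\varepsilon)$-unanimous mechanism for $n_0$ voters with outcomes in $R$.*

*Proof of Theorem 2.* We may assume $\eta<1$. If the theorem fails, apply Lemma 6 with $\varepsilon=b/12$. Choosing $n_0$ with $\eta n_0/2\ge K$ contradicts Theorem 3. ∎

## 5 At Least Five Alternatives: Welfare and Proportionality

Theorem 2 rules out any analogue of the welfare guarantee in Theorem 1.

**Corollary 1.** *Fix $m\ge5$, $b$, and $\alpha\ge1$. For all sufficiently large $n$, every truthful fractional-input mechanism $f$ has a profile $P=(p_1,\dots,p_n)$ with*
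$$\sum_i d(p_i,f(P))>\alpha\min_{x\in\Delta}\sum_i d(p_i,x)+\frac{bn}{13}.$$

*Proof.* On the profile supplied by Theorem 2, the left side exceeds $(1-\eta)bn/12$. The common vote has total disutility at most $2b\eta n$. It suffices to choose $\eta$ small in terms of $\alpha$. ∎

A profile is *single-minded* if every vote has the form $be_j$. A mechanism is *single-minded quota-proportional* if, on such profiles, each alternative receives its average vote rounded up or down. With integral ballots, this property is compatible with truthfulness for all $n$, $m$, and $b$ [Schmidt-Kraepelin et al., 2025].

**Corollary 2.** *Fix $m\ge5$ and $b$. For all sufficiently large $n$, every truthful fractional-input mechanism has a single-minded profile on which some alternative's amount differs from its average vote by more than $b/(25m)$. In particular, if $b\ge25m$, no such mechanism is single-minded quota-proportional.*

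*Proof.* Suppose that the difference never exceeds $\gamma=b/(25m)$. Take $p\in\Delta$ and a group $G$ of at least $(1-\eta)n$ voters. Give its members single-minded votes so that at most $|G|p_j/b+1$ of them support each alternative $j$.

If all remaining voters report $be_j$, alternative $j$ receives at most $p_j+b/n+\eta b+\gamma$. By (M), applied to $be_j$, this bound holds whatever they report. The outcome is therefore within $2m(b/n+\eta b+\gamma)$ of $p$, which is at most $b/12$ for small $\eta$ and large $n$. By (M), the same is true when $G$ reports $p$. This contradicts Theorem 2. ∎

## 6 Conclusion and Future Work

We have determined for which numbers of alternatives a deterministic, exactly truthful mechanism with fractional ballots and integral outcomes can closely follow a large, nearly unanimous electorate. With at most four, a parity restriction on the outcomes suffices. With five or more, no finite set of outcomes does, however dense it is.

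Our lower bound uses compactness and gives no explicit threshold for $n$. Can the threshold be chosen independently of the set of outcomes? We have also not optimized the constant $1/12$. Finally, it is open whether an anonymous truthful fractional-input mechanism for $m\ge5$ can achieve error $o(b)$ when only exactly unanimous profiles are considered.

## A Missing Proofs from Section 4.1

### A.1 Proof of Lemma 1

Call a set *mixed* if it contains both colors.

**Step 1: If $T=T_A(p)$ is mixed, it contains a mixed face.** Choose $x,x'\in T$ of different colors and a finite set $W\subset\Lambda$ containing $0$. Call $\mu$ *good* if $g(\mu+W)\subseteq T$. A *move* is a vector $\chi_\theta-\chi_{\theta'}$. By (3), moves of the form $\chi_p-\chi_\theta$ preserve goodness.

By (L2), for large $k$ the points $kw_x$ and $kw_{x'}$ are good and have outcomes $x$ and $x'$. Join them by any finite path of moves. By (L2) again, translating this path by $tw_p$ makes all its points good when $t$ is large. Its two ends can be reached from $kw_x$ and $kw_{x'}$ by moves that preserve goodness. So these two points are joined by a path of good points, and some move on that path changes the color of the outcome.

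Let $W$ increase to $\Lambda$. The same color-changing move occurs infinitely often. A limit of the translates by its starting points has a mixed range contained in $T$.

**Step 2: Reducing to two points.** Let $c$ be the center of a differently colored pair at distance $D$. By the triangle inequality, no point of $A$ is closer than $D/2$ to $c$. Thus $T_A(c)$ is mixed and has diameter at most $D$. By Step 1, there is a mixed face of diameter at most $D$. Let $B$ be a smallest such face. Differently colored points of $B$ are at distance exactly $D$.

Suppose $|B|\ge3$. Choose distinct $x,\tilde x\in B$ of one color and $z\in B$ of the other. Let $p\in\Delta$ satisfy $d(p,x)=d(p,z)=D/2$. As above, $x,z\in T_B(p)$. Apply Step 1 to a limit with range $B$. Minimality gives $T_B(p)=B$. Hence $d(p,\tilde x)=D/2$, and $p$ is between $z$ and $\tilde x$.

Put $\xi=x-z$ and $\tilde\xi=\tilde x-z$. The positive and negative parts of each vector have total size $D/2$. For any $j$ with $\xi_j\neq0$, we can therefore choose $p$ as above with $|p_j-z_j|=\min(|\xi_j|,D/4)$. It follows that $\tilde\xi_j$ has the sign of $\xi_j$, and
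$$|\tilde\xi_j|\ge\min(|\xi_j|,D/4).$$
The same holds with $\xi$ and $\tilde\xi$ exchanged. So wherever the two vectors differ, their entries have the same sign and both have size at least $D/4$.

Since $\xi\ne\tilde\xi$, there are then coordinates $j,k$ of the same sign with $|\xi_j|>|\tilde\xi_j|\ge D/4$ and $|\tilde\xi_k|>|\xi_k|\ge D/4$. This gives $|\xi_j|+|\xi_k|>D/2$, a contradiction. Hence $B$ is an edge.

For the last assertion, color each point according to whether it is reachable from $x$ along edges of length at most $d(x,x')$. If $x'$ were unreachable, an edge of at most this length would contain both colors, which is impossible. ∎

### A.2 Proof of Lemma 2

Write $T=T_A(p^*)$. Choose $p^-$ and $p^+$ close enough to share the strict preferences of $p^*$, and put $\tau=\chi_{p^+}-\chi_{p^-}$. By (3), the vote $p^+$ weakly prefers $g(\mu+\tau)$ to $g(\mu)$, while $p^-$ weakly prefers $g(\mu)$. So $p^*$ is indifferent:
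$$d(p^*,g(\mu+\tau))=d(p^*,g(\mu))\qquad\text{for all }\mu. \tag{6}$$

We claim that for each $\mu$, we have $g(\mu+t\tau)\ne x$ for all large $t$. Choose $\mu'$ with $g(\mu')\in T_A(p^+)$, and consider
$$\nu=\mu+t\tau+kw_{p^-}.$$
Fix a large $k$. For all sufficiently large $t$, the vector $\nu-\mu'$ is nonpositive outside the type of $p^+$. By (L1), $g(\nu)\in T_A(p^+)$, so $g(\nu)\ne x$. But if $g(\mu+t\tau)=x$, then (L1) applied to $p^-$ gives $g(\nu)=x$. This proves the claim.

Let $g_0=\lim_i g(\mu_i+\cdot)$ have range $\{x,z\}$, and let finite sets $W_i$ increase to $\Lambda$. By the claim, we can choose $t_i$ such that $g(\mu_i+t_i\tau+\cdot)$ avoids $x$ on $W_i$. Let $g_1$ be a subsequential limit of these translates. It avoids $x$ everywhere. By (6), $g_1(\mu)$ and $g_0(\mu)$ are equally far from $p^*$ for every $\mu$. In particular, $g_1(\mu)\in T$ exactly when $g_0(\mu)=x$.

Color the range of $g_1$ by membership in $T$. By Lemma 1, some limit $g_2=\lim_i g_1(\nu_i+\cdot)$ has range $\{x',z'\}$ with $x'\in T\setminus\{x\}$ and $z'\notin T$. Along a subsequence, $g_0(\nu_i+\cdot)$ converges to a local rule $g_3$. The pair $(g_3(\mu),g_2(\mu))$ is always $(x,x')$ or $(z,z')$, and both values occur. It follows that $d(p^*,z')=d(p^*,z)$.

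Suppose that a vote $p$ strictly prefers $x$ to $z$ and $z'$ to $x'$. Then (L2) gives $(g_3(kw_p),g_2(kw_p))=(x,z')$ for large $k$, which is impossible. The opposite disagreement is excluded in the same way. Hence the two pairs are compatible. ∎

### A.3 Proof of Lemma 3

Let $J^+$ and $J^-$ be the sets of coordinates where $z-x$ is positive and negative, and let $J=J^+\cup J^-$. Let $I_j$ be the closed interval with endpoints $x_j$ and $z_j$, and let $\omega_j$ be its length. Put
$$h=\sum_{j\in J^+}\omega_j=\sum_{j\in J^-}\omega_j.$$
Let $\ell_j(t)$ be the length of $I_j\cap[0,t]$, and let $\ell^\pm(p)=\sum_{j\in J^\pm}\ell_j(p_j)$. Then
$$d(p,x)-d(p,z)=2F(p),\qquad\text{where }F=\ell^+-\ell^-.$$
Primed symbols refer to $(x',z')$. Compatibility says that $FF'\ge0$. Since $F(be_j)=z_j-x_j$, the vectors $z-x$ and $z'-x'$ have opposite signs in no coordinate.

**Test votes.** Let $M_j=\max(x_j,z_j,x'_j,z'_j)$. Let $p^0$ and $\varepsilon$ witness roominess. Each of the four points exceeds $p^0$ by a total of at most $\varepsilon/2$. Hence, for every $a'\in[5]$,
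$$\sum_{j\ne a'}M_j\le b-p^0_{a'}+2\varepsilon\le b.$$
Given distinct $a,a'\in[5]$, we may thus choose $p_j\in[0,M_j]$ freely for $j\notin\{a,a'\}$, set $p_{a'}=0$, and give the remainder to $a$. This yields a vote with $p_a\ge M_a$. For both pairs, coordinate $a$ contributes the full length of its interval, and $a'$ contributes nothing.

Write $Q=[m]\setminus J^-$. If $|J|\ge3$, we reverse both pairs if necessary to arrange that
$$|J^+|\ge2\qquad\text{and}\qquad|Q\cap[5]|\ge3. \tag{7}$$
If one of the two sign classes is a singleton, we make it $J^-$. Otherwise, we let $J^-$ be a class with at most two elements in $[5]$.

**Step 1.** We show that the interior of $I'_i$ is contained in $I_i$ in each of two cases:

- $|J|=2$ and $i\notin J$;
- $|J|\ge3$ and $i\in Q$.

Suppose that $t$ lies in the interior of $I'_i$ but not in $I_i$. Choose distinct $a,a'\in[5]\setminus\{i\}$, outside $J$ in the first case and inside $Q$ in the second. Form a test vote with $p_i=t$, placing $p_j$ at the midpoint of $I_j$ for every $j\in Q\setminus\{i,a,a'\}$.

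We can ensure that $0<\ell^+(p)<h$. In the first case, $\ell^+(p)=h/2$. In the second, these inequalities can fail only if $J^+\subseteq\{i,a,a'\}$ and $J^+$ does not contain both $a$ and $a'$. By (7), $J^+$ then consists of $i$ and exactly one of $a,a'$. Exchanging the roles of $a$ and $a'$ if necessary makes exactly one of these two coordinates contribute fully, and the other not at all.

For $j\in J^-$, choose $p_j$ in the interior of $I_j$ with $\ell_j(p_j)=\omega_j\ell^+(p)/h$. Then $F(p)=0$, and varying one of these coordinates gives both signs of $F$. So $F'(p)=0$. The same reasoning applies after a small change of $p_i$, which leaves $F$ unchanged. But that change alters $F'$, a contradiction.

Step 1 gives $J'\subseteq J$. By symmetry $J'=J$, and the signs agree. This proves the first assertion.

Now let $|J|\ge3$. Then (7) holds for both pairs, and applying Step 1 in both directions gives $I_i=I'_i$ for all $i\in J^+$. Hence $\ell^+=\ell'^+$ and $h=h'$.

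**Step 2.** It remains to treat $J^-$. Among three elements of $Q\cap[5]$, let $a,a'$ have the two smallest lengths, with $\omega_a\le\omega_{a'}$. Then $\omega_a\le h/3$ and $\omega_{a'}\le h/2$.

Fix any values $p_j\in[0,M_j]$ for $j\in J^-$. Using test votes with $a$ and $a'$ in either role, we can give $\ell^+$ any value in
$$[\omega_a,h-\omega_{a'}]\cup[\omega_{a'},h-\omega_a]\supseteq[h/3,2h/3].$$
A value strictly between $\ell^-$ and $\ell'^-$ would make $FF'<0$. Therefore
$$h/3<\ell^-(p)<2h/3\quad\Longrightarrow\quad\ell'^-(p)=\ell^-(p). \tag{8}$$

Let $j\in J^-$ satisfy $\omega_j<2h/3$. For any $t\in[0,M_j]$, put $p_j=t$. The other coordinates of $J^-$ allow $\ell^-$ to range over $[\ell_j(t),\ell_j(t)+h-\omega_j]$, which meets $(h/3,2h/3)$. By (8), $\ell'_j-\ell_j$ is constant near $t$. It vanishes at $0$, so it vanishes throughout $[0,M_j]$. Thus $I'_j=I_j$.

At most one coordinate $j\in J^-$ remains, and $h=h'$ gives $\omega'_j=\omega_j$. Apply (8) with every coordinate $k\in J^-$ at the midpoint of $I_k$. It shows that $I_j$ and $I'_j$ have the same midpoint, so they too are equal. ∎

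### A.4 Proof of Lemma 4

Write $y=x+u$ and $z=x+v$, and let $c$ be the center of $x$ and $y$. Since $T_A(c)=\{x,y\}$, Lemma 2 applies to $\{x,z\}$ with $p^*=c$ and $p^\pm=c\pm tu$ for small $t>0$. We obtain an edge $\{y,z'\}$ such that
$$(y,z')\text{ is compatible with }(x,z),\qquad d(c,z')=d(c,z). \tag{9}$$

If $v$ has support of size at least three, Lemma 3 gives both assertions. Otherwise, it gives $z'=y+\lambda v$ with $\lambda>0$. If the supports of $u$ and $v$ are disjoint, the equality in (9) forces $\lambda=1$, and we are done.

It remains to exclude overlapping supports. Since the two edges can exchange roles, we may assume that both supports have size two and that $\|u\|_1\le\|v\|_1$. Translate coordinates so that $x=0$.

**Equal supports.** Here $u=\gamma v$ with $\gamma\notin\{0,1\}$. By compatibility, $v/2$ is equidistant from $y$ and $z'$, so $z'=(1-\gamma)v$. The equality in (9) becomes $|1-3\gamma/2|=|1-\gamma/2|$. Its only solutions are $0$ and $1$, a contradiction.

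**One common coordinate.** After negating all vectors if necessary, we have $v=\alpha(e_j-e_k)$ and $u=\gamma(e_j-e_l)$, where $j,k,l$ are distinct and $0<|\gamma|\le\alpha$. Put $\alpha'=\lambda\alpha$. The equality in (9) reads
$$|\alpha'+\gamma/2|+\alpha'=2\alpha-\gamma/2,$$
so $\alpha'=\alpha-\gamma/2$. The center $c'$ of $y$ and $z'$ therefore has $c'_j=\alpha/2+3\gamma/4$ and $c'_k=-\alpha/2+\gamma/4$. Hence
$$d(c',x)-d(c',z)=\operatorname{sgn}(\gamma)\Big(\min\big(\tfrac32|\gamma|,\alpha\big)-\tfrac12|\gamma|\Big)\ne0.$$
This contradicts compatibility. ∎

### A.5 Proof of Lemma 5

Suppose that $\{x,z\}$ is a shortest edge that is not exposed. Let $c$ be its center and $h=d(c,x)$. There is a point $y\in A\setminus\{x,z\}$ with $d(c,y)\le h$.

**Step 1: Breaking the tie.** Arbitrarily near $c$ there is a vote $q$ with $d(q,x)\ne d(q,z)$ and
$$d(q,y)\le\min(d(q,x),d(q,z)).$$
If $d(c,y)<h$, move slightly from $c$ in the direction $x-z$.

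If $d(c,y)=h$, take $q=c+t(y-c)$ for small $t>0$. Then $d(q,y)=h-d(c,q)$, so the displayed inequality holds. If $d(q,x)=d(q,z)$, it is strict, because $c$ is the only point that is both between $c$ and $x$ and between $c$ and $z$. In that case, a further small move in the direction $x-z$ gives the required vote.

Choose $q$ close enough to share the strict preferences of $c$. Exchanging $x$ and $z$ if necessary, assume $d(q,x)<d(q,z)$.

**Step 2: Transporting the edge.** Consider the votes between $q$ and $x$ for which some point of $A\setminus\{x\}$ is at least as close as $x$. They form a compact set that contains $q$ but not $x$. Let $p^*$ be a member closest to $x$.

Every vote other than $p^*$ between $p^*$ and $x$ has $x$ as its unique nearest point. So $T_A(p^*)$ contains $x$ and some other point $y'$. It does not contain $z$, since
$$d(p^*,z)\ge d(q,z)-d(q,p^*)>d(q,x)-d(q,p^*)=d(p^*,x).$$
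For small $t>0$, let $p^+=p^*+t(y'-p^*)$. Then $d(p^+,y')=d(p^*,x)-d(p^*,p^+)$. If $x\in T_A(p^+)$, then $p^+$ is between $p^*$ and $x$ and is equally far from $x$ and $y'$. This contradicts the choice of $p^*$.

Lemma 2 now gives an edge $\{x',z'\}$ such that $(x',z')$ is compatible with $(x,z)$ and $x'\in T_A(p^*)\setminus\{x\}$. We have $d(q,x')\le d(q,p^*)+d(p^*,x)=d(q,x)$. By the choice of $q$,
$$d(c,x')\le h. \tag{10}$$

Let $J$ be the support of $z-x$. The point $x'$ cannot agree with $x$ on $J$, since that would give $d(c,x')=h+d(x,x')>h$. By Lemma 3, we must therefore have $|J|=2$. Write
$$z-x=h(e_j-e_k),\qquad z'-x'=h'(e_j-e_k),\qquad h'>0.$$

**Step 3: Using shorter edges.** By compatibility and (10), $d(c,z')=d(c,x')\le h$. Thus $h'\le h$. Equality would make $c$ the center of $x'$ and $z'$, forcing $x'=x$. Hence $h'<h$.

Also $d(x,x')<2h$. Otherwise $c$ would be between $x$ and $x'$, so that $x'_j\ge c_j$ and $x'_k\le c_k$. Then $z'$ would be strictly farther from $c$ than $x'$ is.

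By Lemma 1, there is a path from $x'$ to $x$ along edges shorter than $2h$. All edges shorter than $2h$ are exposed. We claim that each vertex of the path belongs to an edge obtained from $\{x',z'\}$ by a translation that vanishes on $J$. This holds at $x'$. At each step, the path either traverses the current translated edge, or leaves it along a different edge. In the latter case, Lemma 4 supplies the next translated edge.

It follows that $x$ agrees on $J$ with $x'$ or with $z'$. We have excluded the first possibility. In the second, $x'_j=x_j-h'$ and $x'_k=x_k+h'$, so $d(c,x')\ge h+2h'$. This contradicts (10). ∎

## B Missing Proof from Section 4.3

Let $\varphi:\Theta^n\to\{0,1\}$, and draw its arguments independently from a distribution on $\Theta$. A coordinate is *pivotal* if $\varphi$ is non-constant in that coordinate, given the others. The *total influence* is the expected number of pivotal coordinates. It is at least the usual variance-based total influence, so Friedgut's theorem applies in the following form.

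**Junta Theorem** [Friedgut, 1998; for general product spaces, O'Donnell, 2014, Section 10.3]. *For all $\lambda,C,\gamma>0$ there is an $s$, independent of $n$, with the following property. If every element of $\Theta$ has probability at least $\lambda$ and $\varphi$ has total influence at most $C$, then $\varphi$ differs with probability at most $\gamma$ from some Boolean function of at most $s$ coordinates.*

*Proof of Lemma 6.* We fix the votes of a bounded number of voters so that random profiles have an almost deterministic outcome for most distributions of types. These outcomes will define the anonymous mechanism.

Write $R=\{x^1,\dots,x^r\}$. Let $n_0$ be large enough that
$$(1-\eta/2)\frac{n_0}{n_0+N}>1-\eta. \tag{11}$$
Choose an integer $M>rN(n_0+N)^{N-2}$, and put $L=M(n_0+N)$. Let $\Gamma$ be the set of positive integer vectors in $\mathbb Z^\Theta$ with sum $L$. Let $f$ be a truthful $(\eta,\varepsilon)$-unanimous mechanism that depends only on types, with $n$ sufficiently large in terms of these parameters.

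Some voters will be *fixed* to particular votes. Let $P_x(\nu)$ be the probability of outcome $x$ when the other voters draw their types independently from $\nu/L$. By (M), switching a voter to $x$ preserves outcome $x$. So $P_x$ does not decrease when we fix another voter to $x$ or shift probability to the type of $x$.

**Step 1: Boosting.** For every $\gamma\in(0,1)$ there is an $s(\gamma)$, independent of $n$ and of the votes already fixed, with the following property. If $\nu\in\Gamma$ and $P_x(\nu)\ge\gamma$, then fixing at most $s(\gamma)$ further voters to $x$ achieves $P_x(\nu+w_x)\ge1-\gamma$.

Let $\varphi$ be the indicator of outcome $x$, and let
$$\pi_t=(1-t)\nu/L+t\chi_x,\qquad 0\le t\le1/L.$$
The derivative of $\mathbb E_{\pi_t}\varphi$ is a sum over the free voters. Each term is the expected gain in $\varphi$ from replacing that voter's draw from $\nu/L$ by $x$, while the others draw from $\pi_t$. This gain is nonnegative, and it is at least $1/L$ conditional on the voter being pivotal.

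By the mean value theorem, the derivative is at most $L$ at some $t$. At this $t$, the total influence is at most $L^2$, every type has probability at least $1/(2L)$, and $\mathbb E\varphi\ge\gamma$.

The Junta Theorem gives a function $\varphi'$ of boundedly many voters that differs from $\varphi$ with probability at most $\gamma^2/2$. Then $\Pr[\varphi'=1]\ge\gamma/2$, so $\Pr[\varphi=0\mid\varphi'=1]\le\gamma$. Some assignment to these voters therefore yields outcome $x$ with probability at least $1-\gamma$. Fixing them all to $x$ does at least as well. Finally, $(\nu+w_x)/L$ is at most $\pi_t$ outside the type of $x$, which proves the claim.

**Step 2: Treating the outcomes in turn.** For $i=r,r-1,\dots,1$, define
$$\sigma_i=|\Gamma|\sum_{l>i}s(\gamma_l),\qquad\gamma_i=\frac{L^{-\sigma_i}}{3r}.$$
Run stages $i=1,\dots,r$. In stage $i$, put $x=x^i$. As long as some $\nu\in\Gamma$ has $P_x(\nu)\ge\gamma_i$ and $P_x(\nu+w_x)<1-\gamma_i$, apply Step 1 to it. Each $\nu$ is treated at most once in this stage.

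Call $\nu\in\Gamma$ *undecided in stage $i$* if $\gamma_i\le P_x(\nu)<1-\gamma_i$ at the end of that stage. Each line $\nu+\mathbb Zw_x$ contains at most one such point. The last point of the line in $\Gamma$ has an entry equal to $1$, so at most $NL^{N-2}$ lines meet $\Gamma$. Hence the number of points that are undecided in some stage is at most
$$rNL^{N-2}<M^{N-1}.$$

Consider any other $\nu\in\Gamma$. The stages after $i$ fix at most $\sigma_i$ voters. Under $\nu/L$, this amounts to conditioning on an event of probability at least $L^{-\sigma_i}$. An event of probability at most $\gamma_i$ therefore has probability at most $1/(3r)$ at the end. So, after all stages, each outcome has probability at most $1/(3r)$ or at least $1-1/(3r)$. Exactly one outcome has probability at least $2/3$. Denote it by $H(\nu)$.

**Step 3: The anonymous mechanism.** Consider the $M^{N-1}$ integer vectors $a$ with sum $MN$ whose first $N-1$ entries lie in $[M]$. The sets
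$$\Big\{a+Mk\;\Big|\;k\in\mathbb Z^\Theta_{\ge0},\ \sum_\theta k_\theta=n_0\Big\}$$
are pairwise disjoint subsets of $\Gamma$, so one of them contains no undecided point. For this $a$, define an anonymous mechanism on $n_0$ voters by
$$\tilde f(k)=H(a+Mk).$$

To check truthfulness, let $k$ and $k'=k+\chi_p-\chi_q$ be count vectors. The two corresponding random profiles can be coupled so that the second arises from the first by switching some voters to $p$. With probability at least $1/3$, their outcomes are $\tilde f(k)$ and $\tilde f(k')$. By (M), $d(p,\tilde f(k'))\le d(p,\tilde f(k))$, as required.

Finally, suppose that at least $(1-\eta/2)n_0$ voters in $k$ have the type of $p$. By (11), this type has probability greater than $1-\eta$ under $(a+Mk)/L$. The number of fixed voters is bounded independently of $n$. By the law of large numbers, with probability greater than $1/2$, at least $(1-\eta)n$ voters have this type. That event intersects the event that $f$ returns $\tilde f(k)$. Since $f$ is $(\eta,\varepsilon)$-unanimous, $d(p,\tilde f(k))\le\varepsilon$. ∎
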